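# What GRPO's Normalization Buys: A Square-Root Law at Low Temperature without Orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

GRPO divides the advantages of each prompt by the standard deviation of its rewards. We determine what this does to the training trajectory in the low-temperature limit, for a fixed set of prompts with one correct answer each. The policy may be nonlinear. In place of orthogonality, we assume a common ascent direction and a pairwise bound on gradient interference. Both hold for a linear softmax head on separable unit-norm representations with arbitrary cosines in $(-1,1)$.

For generic instances and small steps, we prove that GRPO and REINFORCE trace the same limiting path and solve the prompts along it in the same order. Only the clock differs. A prompt that takes REINFORCE $T$ steps takes GRPO with group size $G$ exactly $\max\{\sqrt T,\,T/\sqrt G\}\cdot T^{o(1)}$ steps.

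## 1 Introduction

GRPO [16] samples a group of responses to a prompt, centers their rewards, and divides by their standard deviation. Whether to keep this division is disputed [8]. Ge, Yin, Liang and Zhang [5] explain it as a step size adapted to local curvature. Their analysis of GRPO assumes exact gradients and a log-linear policy with orthogonal prompts, and it compares two upper bounds on the gradient norm.

What does normalization change when prompts interact? With orthogonal prompts, it only rescales the speed of each separate problem. With shared parameters, it changes the objective [4] and the direction of the mean update. One would then expect a different order of learning and a different model.

We show that at low temperature neither happens, provided interference is pairwise bounded. Pass rates then span many orders of magnitude, and the update is dominated by the prompts of largest reward variance. Taking a square root does not change which prompts these are, so both methods obey the same limiting differential inclusion. That inclusion can branch whenever an unsolved prompt begins to compete with the solved ones. The main work is to prove that, for generic instances, it does not.

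**Contributions.** All results concern the low-temperature limit with a fixed prompt set, unique correct answers and small steps.

- For generic smooth policies satisfying Assumption 2, we identify one limiting path shared by REINFORCE and GRPO, with exact or sampled gradients.
- We find the exact exponent of the time to solve each prompt on this path. Exact GRPO at step $T$ and REINFORCE at step $T^2$ have asymptotically the same parameters, away from finitely many time scales. One normalizer shared by all prompts gives the same speedup.
- For a linear head on linearly independent unit-norm representations, we give a threshold for the path to solve every prompt under every labeling. It is sharp for two answers, and for any number of answers under a sign condition.

## 2 Preliminaries and problem setting

**Notation.** We write $[m]=\{1,\dots,m\}$, $\operatorname{conv}$ for the convex hull, and $\|\cdot\|$ for the Euclidean norm. Solutions of differential inclusions are locally Lipschitz curves that satisfy the inclusion at almost every time.

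**Problem setup.** There are prompts $q_1,\dots,q_n$ and answers $o_1,\dots,o_K$, with $K\ge2$ and rewards in $\{0,1\}$.

**Assumption 1.** Each prompt $q_i$ has exactly one correct answer $o_{a_i}$.

The policy has scores $f_{ik}\in C^2(\mathbb R^d)$ and inverse temperature $L$:

$$\pi_\theta(o_k\mid q_i)=\frac{\exp(Lf_{ik}(\theta))}{\sum_l\exp(Lf_{il}(\theta))}.\tag{1}$$

Let $p_i=\pi_\theta(o_{a_i}\mid q_i)$, $V_i=p_i(1-p_i)$ and $J=\frac1n\sum_ip_i$. We let $L\to\infty$ with the scores and the starting point $\theta_0$ fixed.

At each step a prompt $i$ is drawn uniformly and $\theta_{t+1}=\theta_t+\Delta_t$. For $\alpha\in[0,1)$ we consider three rules:

$$\text{exact: }\ \Delta=\eta\frac{\nabla p_i}{V_i^\alpha},\qquad\quad \text{global: }\ \Delta=\eta\frac{\nabla p_i}{\big(\frac1n\sum_jV_j\big)^\alpha},$$

$$\text{sampled: }\ \Delta=\frac\eta G\sum_{s=1}^G\frac{r_s-\hat p}{\hat V^\alpha}\,\nabla\log\pi_\theta(o^{(s)}\mid q_i).$$

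The sampled rule draws $G\ge2$ independent responses $o^{(s)}$ with rewards $r_s$, mean $\hat p$ and variance $\hat V=\hat p(1-\hat p)$. It makes no update if $\hat V=0$. REINFORCE is $\alpha=0$. GRPO is the exact or sampled rule with $\alpha=\frac12$.

The step size and group size may depend on $L$. Throughout,

$$\eta L\to0,\qquad \log\eta=o(L),\qquad L^{-1}\log G\to\gamma\in[0,\infty].\tag{2}$$

This includes the curvature-based choice $\eta\asymp L^{-2}$ of [5]. A fixed group size has $\gamma=0$. For the exact and global rules we set $G=\gamma=\infty$. The *clock* of a rule is the strictly increasing function

$$\psi(b)=b-\alpha\min\{b,\gamma\}.$$

## 3 Main theoretical results

We construct a path that does not depend on the update rule, and then show that every rule follows it on its own clock. The proofs are in Appendices B–D.

**Connection between variance and margin.** Define the gaps, the margins and the *level* by

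$$g_{ik}=f_{ia_i}-f_{ik}\ \ (k\ne a_i),\qquad \mu_i=\min_{k\ne a_i}g_{ik},\qquad \ell=\min_i|\mu_i|.$$

Then $\log V_i=-L|\mu_i|+O(1)$. We call a prompt solved when its margin is positive.

**Lemma 1 (Update weights; informal).** Under every rule, the mean update concentrates on the prompts with $|\mu_i|\approx\ell$. Its total weight is $e^{-L\psi(\ell)+o(L)}$.

**Cross-prompt interaction.** For nonempty $S\subseteq[n]$, let

$$F_S=\min_{i\in S}\mu_i,\qquad \partial F_S(\theta)=\operatorname{conv}\{\nabla g_{ik}(\theta): i\in S,\ g_{ik}(\theta)=F_S(\theta)\}.$$

Let $v_S(\theta)$ be the shortest vector in $\partial F_S(\theta)$. It is the direction of steepest ascent of $F_S$. For $S=\{i\}$ we write $\partial\mu_i$ and $v_i$.

**Assumption 2.** At every point of an open set $\Omega\ni\theta_0$:

- (a) *Common ascent:* $0\notin\operatorname{conv}\bigcup_i\partial\mu_i$.
- (b) *Pairwise dominance:* $|\langle z,v_j\rangle|<\|v_j\|^2$ for all $i\ne j$ and $z\in\partial\mu_i$.

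Part (a) says that some direction improves all margins. Part (b) says that training on one prompt moves its own margin faster than any other. For $K=2$ it reads $|\cos(\nabla\mu_i,\nabla\mu_j)|<\|\nabla\mu_j\|/\|\nabla\mu_i\|$. The permitted interference does not shrink with $n$.

**The margin path.** Start at $\vartheta(0)=\theta_0$ with $S=\{i:\mu_i(\theta_0)\ge-\ell(\theta_0)\}$, and repeat:

1. Follow the steepest-ascent flow $\dot\vartheta\in\partial F_S(\vartheta)$.
2. When some $j\notin S$ first satisfies $\mu_j=-F_S$, add $j$ to $S$. We call this a *switch*.

Let $[0,\tau_\infty)$ be the maximal interval on which this path exists in $\Omega$. The instance is *regular* if two conditions hold:

- The numbers $|\mu_i(\theta_0)|$ are nonzero and distinct.
- At each switch only one prompt $j$ qualifies and, with $S$ taken before the switch,

$$\langle z,v_S\rangle>-\|v_S\|^2\qquad\text{for all }z\in\partial\mu_j.\tag{3}$$

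**Lemma 2 (Regularity is generic).** Under Assumptions 1 and 2, replace each $f_{ia_i}$ by $f_{ia_i}+u_i$. Both assumptions are preserved, and the instance is regular for almost every $u\in\mathbb R^n$.

Let $R(\tau)=\max_{s\le\tau}\ell(\vartheta(s))$ and $R_\infty=\sup_\tau R(\tau)$. An initially unsolved prompt $j$ is *reached* if $\mu_j(\vartheta(\sigma_j))=0$ at some first time $\sigma_j$. Its *barrier* is then

$$B_j=R(\sigma_j)>0.$$

Otherwise it is *missed*, and $B_j=\infty$. Initially solved prompts have $B_j=0$. None of these objects depends on $\alpha$, $G$ or $\eta$.

**Solving times.** Let $T_j=\min\{t:p_j(\theta_t)\ge\frac12\}$.

**Theorem 1 (One path, different clocks).** Under Assumptions 1 and 2, consider a regular instance and any of the three rules, subject to (2). The following hold as $L\to\infty$, with limits in probability.

1. If $j$ is reached, then $L^{-1}\log T_j\to\psi(B_j)$. With probability tending to one, these times $T_j$ occur in the same order as the $\sigma_j$.
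2. If $j$ is missed, then $\mathbb P(T_j>e^{L\psi(b)})\to1$ for every $b\in(0,R_\infty)$.
3. Let $b\in(0,R_\infty)$ differ from every barrier, and put $\tau^b=\inf\{\tau:R(\tau)>b\}$. At any step $t=e^{L\psi(b)+o(L)}$,

$$\theta_t\to\vartheta(\tau^b),\qquad J(\theta_t)\to\frac{\#\{j:B_j<b\}}{n}.$$

REINFORCE (RF) has $\psi(b)=b$, and GRPO has $\psi(b)=\max\{b/2,\ b-\gamma/2\}$. This gives the following.

**Corollary 1 (Square-root law).** Under the hypotheses of Theorem 1, every reached prompt satisfies

$$T_j^{\rm GRPO}=\max\Big\{\sqrt{T_j^{\rm RF}},\ \frac{T_j^{\rm RF}}{\sqrt G}\Big\}\cdot\big(T_j^{\rm RF}\big)^{o(1)}$$

in probability. For exact GRPO and $T=\lceil e^{Lb/2}\rceil$, with $b$ as in part 3,

$$\big\|\theta_T^{\rm GRPO}-\theta_{T^2}^{\rm RF}\big\|\to0\quad\text{in probability}.$$

Three consequences hold in this limit.

- *Normalization selects the same model.* The two parameters in Corollary 1 also agree on held-out prompts. On any prompt with continuous scores and a unique top answer at $\vartheta(\tau^b)$, both policies give that answer with probability tending to one.
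- *The gain comes from adapting over time.* The global rule gives all prompts the same normalizer, yet with $\alpha=\frac12$ it has the clock of exact GRPO.
- *The gain is in steps and not in rollouts.* The rollout count $GT_j$ has exponent $\gamma+\psi(B_j)\ge B_j$, with equality only when $\gamma=0$.

**Proof sketch.** We measure time by accumulated update weight. In this time the noise vanishes, and every limit of every rule solves the same differential inclusion. Pairwise dominance makes the margins cross zero one at a time, so the behavior of a rule at intermediate pass rates does not affect the path. Dominance and (3) also prevent branching at a switch. Finally, the number of steps is dominated by the slowest part of the path, where $\ell$ is largest.

## 4 Case studies

We evaluate the theory analytically in three settings and report no experiments. The proofs for Sections 4.2 and 4.3 are in Appendix E.

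### 4.1 Orthogonal prompts

Take the model of [5], in which the scores are linear and different prompts have orthogonal features. Suppose that for each prompt some direction increases all its gaps. Assumption 2 then holds everywhere.

The margin $\mu_j$ is constant until $j$ joins $S$, so $B_j=|\mu_j(\theta_0)|$ for initially unsolved $j$. For regular instances, $T_j=p_j(\theta_0)^{-1+o(1)}$ under REINFORCE and $T_j=p_j(\theta_0)^{-1/2+o(1)}$ under exact GRPO.

### 4.2 Correlated prompts on a linear head

Let $\theta$ be a matrix with $K$ rows, let $\theta_0=0$, and let $f_{ik}(\theta)=c_{ik}+(\theta h_i)_k$. The $h_i$ are unit-norm prompt representations, and we call $c$ the checkpoint.

**Proposition 1.** Suppose $|\langle h_i,h_j\rangle|<1$ for $i\ne j$, and some $\theta^*$ satisfies $(\theta^*h_i)_{a_i}>(\theta^*h_i)_k$ for all $i$ and $k\ne a_i$. Then Assumption 2 holds on the whole space, and $R_\infty=\infty$ for every regular checkpoint.

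Here Theorem 1 covers all exponential time scales, and $n$ may exceed the dimension.

For example, take $K=2$ and two prompts with different correct answers and cosine $\chi$. Let their initial margins be $s_1>0$ and $-s_2<-s_1$. When the first margin has risen by $x$, the second equals $-s_2-\chi x$. Hence

$$B_2=\frac{s_2-\chi s_1}{1-\chi}.$$

Interference can make this exponent arbitrarily large, and exact GRPO halves it for every $\chi$.

### 4.3 When every prompt is reached

Suppose the unit vectors $h_i$ are linearly independent, with Gram matrix $\Gamma$. Proposition 1 then applies to every labeling. Let $\beta_{ji}=-(\Gamma^{-1})_{ji}/(\Gamma^{-1})_{jj}$, for $i\ne j$, be the least-squares coefficients of $h_j$ on the other representations. Set $\beta_{jj}=0$ and

$$\kappa=\max_j\sum_i|\beta_{ji}|.$$

**Theorem 2.** In this setting:

1. Suppose $\kappa<1$, and either $K=2$ or all $\beta_{ji}\ge0$. Then no prompt is missed, for any labeling and any regular checkpoint.
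2. Suppose $\kappa>1$. Then for every $K\ge2$ there are a labeling and a nonempty open set of regular checkpoints for which a prompt is missed.

The size of the cosines does not decide between these cases. Suppose prompts form a hierarchy, in the sense that $\Gamma_{ij}\ge\min\{\Gamma_{ik},\Gamma_{kj}\}\ge0$ for all $i,j,k$, with off-diagonal entries below one. The inverse of such a matrix is strictly diagonally dominant with nonpositive off-diagonal entries [9]. Part 1 therefore applies even if all cosines equal $0.99$.

In contrast, take twelve orthonormal representations and a thirteenth at cosine $0.088$ to each, the mean absolute cosine reported in [5]. Then $\kappa\ge1.056$, and part 2 applies.

## 5 Conclusion

At low temperature, for generic instances satisfying Assumptions 1 and 2, normalization changes the speed of training and leaves its path unchanged. The speedup is quadratic with exact gradients and is capped by $\sqrt G$ with sampled groups.

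The results are asymptotic with $n$ fixed. They do not resolve subexponential factors, which include any gain at a fixed group size. Several correct answers and optimizers with memory remain open. So does the case where pairwise dominance fails and several margins can reach zero together.

## A Related works

**Normalization in GRPO.** The closest work is [5]. Its extended version removes orthogonality for a modified algorithm, which resamples prompts so that the mean update is parallel to $\nabla J$. Davis and Recht [4] identify the objective induced by a group rule, and the mean-update formula in Appendix B is a case of theirs.

Heckel et al. [7] compare weightings through the dynamics of a single success rate. In one of their experiments, GRPO and an unnormalized baseline stall at about the same accuracy, which is consistent with Theorem 1. Normalized and adaptive policy-gradient steps are also analyzed in [10, 11].

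**Plateaus and interference.** Small reward variance [13] and interference between tasks [14] are known causes of plateaus. He et al. [6] study which prompts survive infinite training with linear policies, and show that weak pairwise conflicts can cause permanent loss. They also use accumulated update weight as a time variable.

The minimum-norm test for a lost prompt in Appendix E appears in [6]. Theorem 2 turns it into a condition on $\Gamma$ alone, which resembles Tropp's exact recovery condition [17]. We know of no earlier result giving the path, the order and the time exponents of GRPO for a general class of interacting prompts.

**Limits of training dynamics.** Describing plateaus by a limiting path on a logarithmic time scale follows work on diagonal linear networks [3, 12]. Margin flows describe late-stage training of homogeneous classifiers [15]. The compactness argument in Lemma 7 is standard in stochastic approximation [2]. The new ingredient is the uniqueness result in Lemma 6.

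## B Update Formulae

Let $m_i=\log\frac{p_i}{1-p_i}=-\log\sum_{k\ne a_i}e^{-Lg_{ik}}$, and let $\rho_{ik}=\pi_\theta(o_k\mid q_i)/(1-p_i)$ for $k\ne a_i$. Then

$$L\mu_i-\log K\le m_i\le L\mu_i,\qquad \nabla m_i=L\sum_k\rho_{ik}\nabla g_{ik},\qquad \rho_{ik}\le e^{-L(g_{ik}-\mu_i)}.\tag{4}$$

Since $\frac14e^{-|m_i|}\le V_i\le e^{-|m_i|}$, we have $\log V_i=-L|\mu_i|+O(1)$.

**Lemma 3 (Formal version of Lemma 1).** For each rule there are continuous weights $0<w_i(\theta)\le n$, with mean $\bar w$, such that the following hold uniformly on compact sets.

1. $\mathbb E[\Delta\mid\theta]=\frac{\eta L}{n}\sum_{i,k}w_i\rho_{ik}\nabla g_{ik}$ and $\mathbb E[\|\Delta\|^2\mid\theta]\le C(\eta L)^2\bar w$.
2. $\log\bar w=-L\psi(\ell)+o(L)$.
3. For each $\varepsilon>0$, $w_i/\bar w\to0$ on the set where $|\mu_i|\ge\ell+\varepsilon$.

*Proof.* We have $\nabla p_i=V_i\nabla m_i$. So the exact and global rules have $\Delta=\eta w_i\nabla m_i$, with $w_i=V_i^{1-\alpha}$ and $w_i=V_i/(\frac1n\sum_jV_j)^\alpha$ respectively. All claims for these two rules follow from (4).

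The sampled update equals $\eta\hat V^{1-\alpha}(\bar s_+-\bar s_-)$, where $\bar s_\pm$ average $\nabla\log\pi_\theta$ over the correct and the incorrect responses. Given the rewards, their means are $\nabla\log p_i$ and $\nabla\log(1-p_i)$, whose difference is $\nabla m_i$. Their norms are $O(L)$. Part 1 follows with $w_i=\mathbb E\hat V^{1-\alpha}$.

Dropping the index $i$, we claim that

$$\frac1{16}\,\frac{V}{(V+1/G)^\alpha}\le w\le\frac{3V}{(V+1/G)^\alpha}.\tag{5}$$

First, $\mathbb E\hat V=(1-1/G)V$, so Jensen's inequality gives $w\le V^{1-\alpha}$. Nonzero values of $\hat V$ are at least $1/(2G)$, so also $w\le(2G)^\alpha V$. Together these give the upper bound.

For the lower bound, assume by symmetry that $p\le\frac12$. Then $\mathbb E\hat V^2\le\mathbb E\hat p^2=p^2+V/G\le4V(V+1/G)$. Apply Jensen's inequality to $x^{-\alpha}$ under the law reweighted by $\hat V$:

$$w\ge\mathbb E\hat V\,\Big(\frac{\mathbb E\hat V}{\mathbb E\hat V^2}\Big)^\alpha\ge\frac V2\,\big(8(V+1/G)\big)^{-\alpha}.$$

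This proves (5), and hence $\log w_i=-L\psi(|\mu_i|)+o(L)$. Parts 2 and 3 follow because $\psi$ has slope at least $1-\alpha>0$. □

**Remark.** Theorem 1 also covers token-by-token sampling with one correct sequence of fixed length. Let $f_{ik}$ be the sum of the token scores of $o_k$, each evaluated after the *correct* prefix. Then $p_i$ is exactly the value given by (1). Lemma 3 uses only $p_i$ and the bound $\|\nabla\log\pi_\theta\|=O(L)$. So the theorem holds whenever these scores satisfy its hypotheses.

## C Analysis of the Margin Path

We repeatedly use the fact that the shortest vector $v$ of a compact convex set is the unique member satisfying $\langle z,v\rangle\ge\|v\|^2$ for all members $z$. By Assumption 2(a), $v_S\ne0$ on $\Omega$.

### C.1 Auxiliary Lemmas

**Lemma 4.**

1. If $y$ is a locally Lipschitz curve, then at almost every time, $\frac d{d\tau}F_S(y)=\langle z,\dot y\rangle$ for all $z\in\partial F_S(y)$.
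2. The inclusion $\dot y\in\partial F_S(y)$ has a unique maximal solution from each starting point. It satisfies $\dot y=v_S(y)$ and $\frac d{d\tau}F_S(y)=\|v_S(y)\|^2$ almost everywhere.
3. If $\dot y\in\partial\mu_j(y)$ in $\Omega$ and $i\ne j$, then $|\mu_i(y)|-|\mu_j(y)|$ is strictly increasing while $\mu_j(y)\le0$.

*Proof.* (1) Take a time at which $y$ and $F_S(y)$ are differentiable. For $i\in S$, the function $g_{ik}(y)-F_S(y)$ is nonnegative. If it vanishes at that time, so does its derivative. Now take convex combinations.

(2) An upper semicontinuous map with nonempty compact convex values admits local solutions [1, Chapter 2], and $\partial F_S$ is such a map. For $z\in\partial F_S(\theta)$, Taylor's theorem gives, locally,

$$F_S(\theta')\le F_S(\theta)+\langle z,\theta'-\theta\rangle+C\|\theta'-\theta\|^2.\tag{6}$$

Adding the same inequality with the points exchanged gives $\langle z-z',\theta-\theta'\rangle\le2C\|\theta-\theta'\|^2$ for $z'\in\partial F_S(\theta')$. Grönwall's inequality yields uniqueness. By part 1, $\langle z,\dot y\rangle=\|\dot y\|^2$ for all $z\in\partial F_S(y)$, so $\dot y=v_S(y)$.

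(3) The quantity $|\mu_j|$ falls at rate $\|v_j\|^2$. By part 1 and Assumption 2(b), $\mu_i$ changes at a strictly smaller absolute rate. □

Call an interval of the path a *rescue of $j$* if $j\in S$ and $\mu_j\le0$ on it. Rescues begin at the switches, and at time $0$ if the prompt attaining $\ell(\theta_0)$ is unsolved.

**Lemma 5 (Shape of the path).** For a regular instance:

1. During a rescue of $j$, the path follows $\partial\mu_j$ and $\ell=|\mu_j|$ strictly decreases. After the first instant of the rescue, $|\mu_i|>|\mu_j|$ for all $i\ne j$.
2. At all other times, $\ell=F_S>0$ strictly increases and $\mu_i<-\ell$ for $i\notin S$.

In particular, each margin changes sign at most once, from negative to positive, and the times $\sigma_j$ are distinct.

*Proof.* We argue by induction over the switches. When a rescue of $j$ begins, $|\mu_j|=\ell$. The other members of $S$ have positive margins, and the nonmembers have negative margins.

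Follow $\partial\mu_j$ from this point. By Lemma 4(3), $|\mu_i|>|\mu_j|$ for all $i\ne j$, up to and including the time when $\mu_j=0$. So no other margin vanishes, $\partial F_S=\partial\mu_j$, and no switch occurs. By uniqueness this flow is the path.

After the rescue, or from time $0$ if there is no initial rescue, $F_S$ is positive and strictly increasing by Lemma 4(2). The inequality $\mu_i<-F_S$ holds for $i\notin S$ until the next switch, by the definition of a switch. □

### C.2 Uniqueness

Call $(i,k)$ *active* at $\theta$ if $|\mu_i(\theta)|=\ell(\theta)$ and $g_{ik}(\theta)=\mu_i(\theta)$. The limiting inclusion is

$$\dot y\in\mathcal D(y),\qquad \mathcal D(\theta)=\operatorname{conv}\{\nabla g_{ik}(\theta):(i,k)\text{ active at }\theta\}.\tag{7}$$

**Lemma 6.** For a regular instance, every solution of (7) on $[0,\tau']\subset[0,\tau_\infty)$ with $y(0)=\theta_0$ equals $\vartheta$.

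*Proof.* It suffices to show that if the curves agree up to a time $s<\tau'$, they agree slightly longer. If $s$ is not a switch, then $\mathcal D=\partial F_S$ near $\vartheta(s)$. This follows from Lemma 5, or from regularity when $s=0$. Lemma 4(2) then applies.

Suppose $s$ is a switch that adds $j$ to $S$. Shift time so that $s=0$, and write

$$\bar\theta=y(0),\qquad F=F_S,\qquad \phi=F+\mu_j,$$

with $S$ taken before the switch. Near $\bar\theta$ we have $F>0>\mu_j$, and only prompts in $S\cup\{j\}$ can attain the level. So $\mathcal D$ equals $\partial F$ where $\phi<0$, equals $\partial\mu_j$ where $\phi>0$, and is the convex hull of both where $\phi=0$.

By Lemma 4(3), once $\phi(y)$ is positive it remains so while $y$ is near $\bar\theta$. If it is positive at arbitrarily small times, then $y$ follows $\partial\mu_j$ from $\bar\theta$ and agrees with $\vartheta$.

Otherwise $\phi(y)\le0$ on some interval $[0,\varepsilon]$, and we derive a contradiction. On this interval, almost everywhere,

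$$\dot y=(1-\lambda)z+\lambda z',\qquad z\in\partial F(y),\quad z'\in\partial\mu_j(y),\quad\lambda\in[0,1],$$

with $\lambda=0$ unless $\phi(y)=0$. Put $\omega(\tau)=F(y(\tau))-F(\bar\theta)$.

*Step 1: $\dot\omega\ge0$ almost everywhere.* We work at an interior time where Lemma 4(1) holds for both $F$ and $\mu_j$. If $\lambda=0$, then $\dot\omega=\|\dot y\|^2$.

If $\lambda>0$, then $\phi(y)$ is at its maximum, so $\frac d{d\tau}\mu_j(y)=-\dot\omega$. Suppose $\dot\omega=-c<0$, and let $v=v_j(y)$. Lemma 4(1) gives

$$\langle z,\dot y\rangle=-c,\qquad\langle z',\dot y\rangle=\langle v,\dot y\rangle=c,\qquad\|\dot y\|^2=(2\lambda-1)c.$$

Dominance gives $\langle z,v\rangle>-\|v\|^2$, and we also have $\langle z',v\rangle\ge\|v\|^2$. Hence $c=\langle v,\dot y\rangle\ge(2\lambda-1)\|v\|^2$, so

$$\|\dot y\|^2\|v\|^2\le c^2=\langle v,\dot y\rangle^2.$$

Equality must hold in Cauchy–Schwarz, which forces $\dot y=cv/\|v\|^2$. Then $-c=\langle z,\dot y\rangle=c\langle z,v\rangle/\|v\|^2>-c$, which is impossible.

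*Step 2: to first order, $y$ continues in the direction $v_S(\bar\theta)$.* Let $U=v_S(\bar\theta)/\|v_S(\bar\theta)\|^2$ and $x=y-\bar\theta$. We have $x=O(\tau)$ and $0\le\omega=O(\tau)$.

For small $\tau$, any gap that attains $F$ or $\mu_j$ at $y$ also attains it at $\bar\theta$. Taylor expansion and the shortest-vector property give

$$\langle z,x\rangle=\omega+O(\tau^2),\qquad\langle z,U\rangle\ge1-O(\tau).$$

When $\lambda>0$ we have $\phi(y)=0$, so Taylor expansion and (3) give

$$\langle z',x\rangle=-\omega+O(\tau^2),\qquad\langle z',U\rangle\ge-1-O(\tau).$$

Together these imply $\langle x-\omega U,\dot y\rangle\le C\tau^2$. Inequality (6) at $\bar\theta$, applied with the vector $v_S(\bar\theta)$, gives $\langle x-\omega U,U\rangle\ge-C\tau^2$. Since $\dot\omega$ is bounded and nonnegative,

$$\frac d{d\tau}\,\frac12\|x-\omega U\|^2=\langle x-\omega U,\dot y\rangle-\dot\omega\,\langle x-\omega U,U\rangle\le C'\tau^2.$$

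Thus $x=\omega U+O(\tau^{3/2})$.

*Step 3: the contradiction.* By Assumption 2(a) and separation, some fixed vector has inner product at least one with $\dot y$ at almost all small times. So $\|x\|\ge c_1\tau$, and Step 2 gives $\omega\ge c_2\tau$, with $c_1,c_2>0$.

By (3), there is $c_3>0$ such that every vector in $\partial\mu_j(\bar\theta)$ has inner product at least $-1+c_3$ with $U$. Therefore

$$\mu_j(y)-\mu_j(\bar\theta)\ge(-1+c_3)\,\omega-O(\tau^{3/2}).$$

It follows that $\phi(y)\ge c_2c_3\tau-O(\tau^{3/2})>0$ for small $\tau>0$. This contradicts $\phi(y)\le0$. □

### C.3 Proof of Lemma 2

The offset $u_i$ adds a constant to $\mu_i$ and leaves $\partial\mu_i$ unchanged, so the assumptions are preserved. The initial regularity condition fails only on finitely many hyperplanes.

Suppose regularity first fails at a switch involving $j$. There are finitely many choices for $j$ and for the list of earlier sets $S_0\subset\dots\subset S_r=S$, so fix them. Given this list, the flow $y$ of $F_S$ that leads to the switch depends only on $(u_i)_{i\in S}$. Continue it for as long as it exists in $\Omega$, and fix all offsets except $u_j$. The function

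$$\varphi(\tau)=F_S(y(\tau))+\mu_j(y(\tau))-u_j$$

is locally Lipschitz and does not depend on $u_j$. At the switch it first reaches $-u_j$, from below.

If another prompt qualifies at the same time, that prompt determines the time without reference to $u_j$. So ties occur for only finitely many values of $u_j$.

Let $Z$ be the set of times at which $\varphi'=0$, together with the null set where the identities of Lemma 4(1)–(2) fail. A locally Lipschitz function of one variable maps null sets and its critical set to null sets. Hence $\varphi(Z)$ is null. If $-u_j\notin\varphi(Z)$, then at the switch

$$0<\varphi'=\|v_S\|^2+\langle z,v_S\rangle\qquad\text{for every }z\in\partial\mu_j,$$

which is (3).

By the Grönwall argument of Lemma 4, the flows depend continuously on their starting points and on $u$. Their hitting times are semicontinuous, so the exceptional sets are Borel. Fubini's theorem finishes the proof. □

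## D Convergence Analysis of the Main Result

### D.1 Auxiliary Lemmas

Define

$$\delta_t=\eta L\,\bar w(\theta_t),\qquad \tau_t=\sum_{s<t}\delta_s,\qquad \Phi_L=\sum_{i,k}\frac{w_i\rho_{ik}}{n\bar w}\,\nabla g_{ik}.$$

By Lemma 3,

$$\theta_{t+1}=\theta_t+\delta_t\Phi_L(\theta_t)+\xi_t,$$

where the $\xi_t$ are martingale differences. The vector $\Phi_L$ is a convex combination of gap gradients, and $\delta_t\le n\eta L\to0$. Let $t(\tau)$ be the index with $\tau_t\le\tau<\tau_{t+1}$.

**Lemma 7 (Tracking).** Fix $\bar\tau<\tau_\infty$. With probability tending to one, $t(\tau)$ is defined on $[0,\bar\tau]$. Moreover,

$$\sup_{\tau\le\bar\tau}\|\theta_{t(\tau)}-\vartheta(\tau)\|\to0\quad\text{in probability}.$$

*Proof.* Choose a closed ball whose interior contains $\vartheta([0,\bar\tau])$. Let $N$ be the first step at which $\tau_t>\bar\tau$ or $\theta_t$ leaves the ball. For fixed $L$, the time $N$ is bounded, because $\bar w$ has a positive minimum on the ball.

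Before $N$, Lemma 3 gives $\mathbb E[\|\xi_t\|^2\mid\theta_t]\le C\eta L\,\delta_t$. By Doob's inequality, $M_L=\max_{t\le N}\|\sum_{s<t}\xi_s\|$ satisfies

$$\mathbb EM_L^2\le4C\eta L\,(\bar\tau+n\eta L)\to0.$$

It therefore suffices to prove the claims along any sequence of realizations with $L\to\infty$ and $M_L\to0$. Set

$$Y_L(\tau)=\theta_0+\int_0^{\min\{\tau,\tau_N\}}\Phi_L(\theta_{t(s)})\,ds.$$

These curves are uniformly Lipschitz, and $\|Y_L(\tau_t)-\theta_t\|\le M_L$ for $t\le N$. Every subsequence has a further subsequence along which $\tau_N\to\tau'\le\bar\tau$ and $Y_L\to Y$ uniformly.

Fix $\tau<\tau'$ and $\varepsilon>0$. A pair that is not active at $Y(\tau)$ satisfies $|\mu_i|\ge\ell+c$ or $g_{ik}\ge\mu_i+c$ on a neighborhood, for some $c>0$. Its weight in $\Phi_L$ tends to zero there, by Lemma 3(3) or by (4). So for $s$ near $\tau$ and large $L$, the vector $\Phi_L(\theta_{t(s)})$ is within $\varepsilon$ of the convex set $\mathcal D(Y(\tau))$.

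Averaging, the same holds for difference quotients of $Y$ over short intervals at $\tau$. Since $\varepsilon$ is arbitrary, $Y$ solves (7). Lemma 6 gives $Y=\vartheta$ on $[0,\tau']$.

In particular $\theta_N\to\vartheta(\tau')$, which is interior to the ball. For large $L$ the process therefore stopped because $\tau_N>\bar\tau$. Hence $\tau'=\bar\tau$, and both claims follow. □

**Lemma 8 (Clock).** For $0<\tau<\tau_\infty$, we have $L^{-1}\log t(\tau)\to\psi(R(\tau))$ in probability.

*Proof.* By (2) and Lemmas 3 and 7, uniformly for $t\le t(\tau)$,

$$\delta_t=\exp\big(-L\psi(\ell(\vartheta(\tau_t)))+o(L)\big)$$

in probability. The increments before $t(\tau)$ sum to at most $\tau$, and each is at least $e^{-L\psi(R(\tau))-o(L)}$. This gives the upper bound.

For the lower bound, fix $\varepsilon>0$. By continuity, there is an interval $I\subset(0,\tau)$ of positive length on which $\psi(\ell(\vartheta))\ge\psi(R(\tau))-\varepsilon$. The increments with $\tau_t\in I$ sum to $|I|-o(1)$ or more. Each is at most $e^{-L(\psi(R(\tau))-\varepsilon)+o(L)}$. So there are at least $e^{L(\psi(R(\tau))-\varepsilon)-o(L)}$ of them. □

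### D.2 Proof of Theorem 1

*Part 1.* By Lemma 5, $\mu_j(\vartheta)$ is negative before $\sigma_j$ and positive afterwards. By (4) and Lemma 7, for each small $\varepsilon>0$,

$$t(\sigma_j-\varepsilon)<T_j\le t(\sigma_j+\varepsilon)$$

with probability tending to one. Lemma 8 and the continuity of $R$ give the exponent. The order follows because the $\sigma_j$ are distinct.

*Part 2.* Choose $\tau>0$ with $R(\tau)>b$. The margin $\mu_j(\vartheta)$ is negative on $[0,\tau]$, so $T_j>t(\tau)$ with probability tending to one. Now apply Lemma 8.

*Part 3.* We first show that $R$ cannot equal $b$ on an interval. Otherwise, consider the first time at which $R=b$. There $\ell=b$, and $\ell\le b$ shortly afterwards. By Lemma 5, this time lies in a rescue of some $j$. The rescue ends because $R_\infty>b$, and $R$ is constant during it. So $B_j=b$, which was excluded.

Consequently $R(\tau^b+\varepsilon)>b$ for small $\varepsilon>0$, and $R(\tau^b-\varepsilon)<b$ if $\tau^b>0$. Since $\psi$ is strictly increasing, Lemma 8 gives

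$$t(\tau^b-\varepsilon)<t<t(\tau^b+\varepsilon)$$

with probability tending to one. The left inequality is omitted when $\tau^b=0$. Lemma 7 now yields $\theta_t\to\vartheta(\tau^b)$.

The level at this point is $\max\{b,R(0)\}>0$, so no margin vanishes. By Lemma 5, the positive margins are exactly those with $B_j<b$. By (4), their pass rates tend to one and the others tend to zero. □

## E Proofs for the Linear Head

Here $\nabla g_{ik}=x_{ik}:=(e_{a_i}-e_k)h_i^\top$, where $e_k$ is the $k$th standard basis vector of $\mathbb R^K$.

### E.1 Proof of Proposition 1

Every $x_{ik}$ has positive inner product with $\theta^*$. This gives Assumption 2(a) and a uniform positive lower bound on $\|v_S\|$.

Suppose $m$ wrong answers attain $\mu_j$. Then $v_j=(e_{a_j}-\bar e)h_j^\top$, where $\bar e$ is the uniform distribution on those answers. So $\|v_j\|^2=1+1/m$. Any two coordinates of $e_{a_j}-\bar e$ differ by at most $1+1/m$. Hence, for $i\ne j$,

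$$|\langle x_{ik},v_j\rangle|\le|\langle h_i,h_j\rangle|\,(1+1/m)<\|v_j\|^2,$$

which gives Assumption 2(b).

Velocities are bounded, so the path exists for all time. There are fewer than $n$ switches, and $F_S\to\infty$ after the last one. Thus $R_\infty=\infty$. □

### E.2 Proof of Theorem 2

*Long-time behavior.* Fix $S$, let $y$ be a flow of $F_S$, and let $v$ be the shortest vector in $\operatorname{conv}\{x_{ik}:i\in S\}$. With $C=\max_{i\in S,k}|c_{ia_i}-c_{ik}|$,

$$\langle\dot y,y\rangle\le F_S(y)+C\le\langle v,y\rangle+2C,\qquad\langle\dot y,v\rangle\ge\|v\|^2.$$

Therefore $\frac d{d\tau}\frac12\|y-\tau v\|^2\le2C$, and $y=\tau v+O(1+\sqrt\tau)$. Put $U=v/\|v\|^2$, $z_i=Uh_i$ and $\nu_j=\max_{k\ne a_j}(z_j(k)-z_j(a_j))$. Then

$$F_S(y)+\mu_j(y)=\tau\|v\|^2(1-\nu_j)+O(1+\sqrt\tau).\tag{8}$$

The shortest-vector property characterizes $U$ by the following conditions, where $i$ ranges over $S$:

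$$U=\sum_{i,k}\lambda_{ik}x_{ik},\qquad\lambda_{ik}\ge0,\qquad\langle x_{ik},U\rangle\ge1\ \text{ with equality if }\lambda_{ik}>0.\tag{9}$$

The residual $h_j^\perp=h_j-\sum_i\beta_{ji}h_i$ is nonzero and orthogonal to every $h_i$ with $i\ne j$. So for any matrix $U=\sum_iA_ih_i^\top$ with $A_i\in\mathbb R^K$, the vectors $z_i=Uh_i$ satisfy

$$z_j-\sum_i\beta_{ji}z_i=\|h_j^\perp\|^2A_j.\tag{10}$$

In (9), $A_j=0$ for $j\notin S$.

*Part 1.* We show that $\nu_j\le\kappa<1$ for $j\notin S$. By (8), another switch then occurs whenever $S\ne[n]$. Once $S=[n]$, all margins tend to infinity.

Let $K=2$, and put $\zeta_i=z_i(1)-z_i(2)$. Then $\max_i|\zeta_i|\ge1$. By (10) and $\kappa<1$, a maximizing index must have $A_i\ne0$, and (9) then gives $|\zeta_i|=1$. Applying (10) again yields $|\zeta_j|\le\kappa$ for $j\notin S$.

Now let $K$ be arbitrary and $\beta\ge0$. View $\beta$ as the transition matrix of a killed random walk on $[n]$. Let $H_{ji}$ be the probability that the walk from $j$ visits $S$ at a positive time and first does so at $i$. Each row of $H$ sums to at most $\kappa$. Define a candidate by

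$$z_i=e_{a_i}-\tfrac1K\mathbf 1\quad(i\in S),\qquad z_j=\sum_{i\in S}H_{ji}z_i\quad(j\notin S).$$

By linear independence, there is a unique $U=\sum_iA_ih_i^\top$ with $Uh_i=z_i$ for all $i$. Conditioning on the first step of the walk gives $\sum_i\beta_{ji}z_i=\sum_{i\in S}H_{ji}z_i$ for every $j$.

By (10), $A_j=0$ for $j\notin S$. For $j\in S$, the coordinates of $A_j$ sum to zero, and

$$\|h_j^\perp\|^2A_j(k)\le-\frac{1-\kappa}{K}<0\qquad(k\ne a_j).$$

So the candidate satisfies (9) with $\lambda_{jk}=-A_j(k)$. Its definition gives $\nu_j\le\sum_iH_{ji}\le\kappa$ for $j\notin S$.

*Part 2.* Choose $j$ with $\sum_i|\beta_{ji}|>1$, and let $S=[n]\setminus\{j\}$. Set $a_j=2$. For $i\in S$, set $a_i=1$ if $\beta_{ji}\ge0$ and $a_i=2$ otherwise. By (9) and (10),

$$\nu_j\ge z_j(1)-z_j(2)=\sum_i\beta_{ji}\big(z_i(1)-z_i(2)\big)\ge\sum_i|\beta_{ji}|>1.$$

Choose a checkpoint at which the prompts in $S$ have distinct positive margins. By (8), $F_S+\mu_j$ is bounded above along the flow of $F_S$ from $\theta_0$, uniformly over nearby checkpoints.

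This flow does not depend on $c_{ja_j}$. Lowering $c_{ja_j}$ by a large constant therefore makes $F_S+\mu_j$ negative for all time, and makes $|\mu_j(\theta_0)|$ exceed every other initial margin. On the resulting open set of checkpoints no switch occurs, the instance is regular, and $j$ is missed. □
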